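# Generic Solvability of Parabolic Hemivariational Systems with Arbitrary Lipschitz Coupling of at Most d + 1 Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ heat equations with a common diffusivity in a bounded smooth domain of $\mathbb R^d$, coupled through the partial Clarke subdifferentials of a potential $j:\mathbb R^m\to\mathbb R$. The potential is only assumed to be locally Lipschitz, with a gradient of linear growth. Let $m\le d+1$, and fix an initial state in $H^1_0$, a time horizon, and a lower semicontinuous feedback with closed convex values and linear growth. We prove that a feasible pair exists for a residual set of loads in $L^2$. No separability, regularity or chain rule is required of $j$. Examples show that exceptional loads occur, and that without diffusion solvability can fail on an open set of loads.

*2020 Mathematics Subject Classification.* 35R70; 35K57; 49J52; 93B52.

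*Keywords.* Systems of evolution hemivariational inequalities, partial Clarke subdifferential, feasible pairs, travelling waves, Baire category.

## 1. Introduction

Hemivariational inequalities describe nonmonotone multivalued laws derived from a locally Lipschitz potential. When several fields share one potential, each is driven by the Clarke subdifferential in its own variable. Stationary systems of this kind were treated by Repovš and Varga [15] and by Costea and Varga [6] for Clarke regular potentials. For those potentials the full subdifferential is contained in the product of the partial ones. In general neither set contains the other [5], and the product is not upper semicontinuous, so the usual fixed point theorems do not apply.

Ceng, Liu, Yao and Yao [4] introduced the corresponding evolution systems with feedback. They obtain upper semicontinuity from the hypothesis
$$J(t,x_1,x_2)+J(t,y_1,y_2)=J(t,x_1,y_2)+J(t,y_1,x_2).\tag{1}$$
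Taking $y_1=y_2=0$ shows that such a $J$ is the sum of a function of $(t,x_1)$ and a function of $(t,x_2)$. It therefore does not couple the equations. The theory of nonconvex gradient flows of Rossi and Savaré [16] does not cover the coupled case either. It uses the limiting subdifferential, and requires convex values or a chain rule along curves. Lipschitz functions can violate that chain rule badly; see Daniilidis and Drusvyatskiy [7].

We ask whether the coupled heat system can be solved with no structural condition on the potential. Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, $I=[0,T]$ and $Q=(0,T)\times\Omega$. Let $\mathbb R^m=E_1\oplus\dots\oplus E_N$ be an orthogonal decomposition into $N\ge2$ nonzero blocks. Denote by $j_i^\circ$ the partial Clarke derivative of $j$ along $E_i$. We study the feedback control system
$$\begin{cases}(\partial_tu-\Delta u-Bw-f)\cdot h+j_i^\circ(u;h)\ge0&\text{a.e. in }Q,\ \forall h\in E_i,\ i=1,\dots,N,\\ w(t)\in\mathcal U(t,u(t))&\text{a.e. in }I,\\ u|_{\partial\Omega}=0,\quad u(0)=u_0.\end{cases}\tag{2}$$

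Our main result, Theorem 5.2, says that for $m\le d+1$ this system is solvable for a residual set of loads $f\in L^2$. Here $j$ is any locally Lipschitz function whose gradient has linear growth, and $\mathcal U$ is lower semicontinuous with closed convex values and linear growth. Two components are thus covered in every dimension, and four in dimension three. To our knowledge, no existence theorem for (2) was previously available for general Lipschitz potentials.

Diffusion is used in two ways. Where $\operatorname{rank}\nabla u\ge m-1$, compactness of the spatial gradients replaces upper semicontinuity. Elsewhere $\nabla u$ has a kernel, because $m\le d+1$. Along a direction in this kernel we insert small, fast travelling waves. These minimize a weighted energy, and so satisfy the partial inclusions exactly. A stability estimate and a category argument then give exact solutions.

Section 2 contains preliminaries and the physical model. Section 3 constructs relaxed solutions for all loads. Section 4 treats the travelling waves, and Section 5 proves the main theorem. Section 6 gives two nonexistence examples.

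## 2. Preliminaries and Physical Models

Put $H=L^2(\Omega;\mathbb R^m)$, with norm $\|\cdot\|$, and
$$V=H_0^1(\Omega;\mathbb R^m),\quad D=H^2\cap V,\quad \mathcal H=L^2(I;H),\quad \mathcal W=H^1(I;H)\cap L^2(I;D).$$
We fix $u_0\in V$ and write $L=\partial_t-\Delta$. The following hypotheses are in force throughout.

**(Hj)** $j:\mathbb R^m\to\mathbb R$ is locally Lipschitz and $|\nabla j(z)|\le c(1+|z|)$ a.e.

**(HU)** $U$ is a Banach space and $B:U\to H$ is bounded and linear. The multimap $\mathcal U:I\times H\to2^U$ is lower semicontinuous with nonempty closed convex values, and $\|w\|_U\le c(1+\|v\|)$ for $w\in\mathcal U(t,v)$.

A *feasible pair* is a solution $(u,w)\in\mathcal W\times L^2(I;U)$ of (2).

For $h\in E_i$ we have $j_i^\circ(z;h)=\inf_{r>0}g_r(z;h)$, where
$$g_r(z;h)=\sup\Big\{\frac{j(z'+th)-j(z')}t:\ z'\in z+E_i,\ |z'-z|<r,\ 0<t<r\Big\}.$$
Each $g_r(\cdot;h)$ is lower semicontinuous and has linear growth. The product of the partial subdifferentials is
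$$F(z)=\{\xi\in\mathbb R^m:\ \xi\cdot h\le j_i^\circ(z;h)\text{ for all }i\text{ and all }h\in E_i\}.$$
By Michael's theorem [14], $\mathcal U$ has a continuous selection. Let $k:I\times H\to H$ be its composition with $B$. It suffices to find $u\in\mathcal W$ with $u(0)=u_0$ and
$$f+k(t,u)-Lu\in F(u)\quad\text{a.e. in }Q.$$

The basic model is that of [4, Section 2]: two temperatures in a rod, with nonmonotone heat sources. It has $d=1$ and $m=2$. Even a semipermeable exchange of heat, such as $j=-|u_1-u_2|$, violates (1).

System (2) is the abstract system of [4] with potential $-J$, where $J(v)=\int_\Omega j(v)$, and with a load added. Indeed, $J_i^\circ(v;h)=\int_\Omega j_i^\circ(v;h)$. The inequality "$\le$" follows from Fatou's lemma. For "$\ge$", take the supremum defining $g_r$ over $z'$ only. By Rademacher's theorem on $z+E_i$, its lower limit as $t\downarrow0$ is at least $j_i^\circ(z;h)$. Now choose $z'$ measurably and apply Fatou's lemma again.

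We use the following standard facts.

**(P1)** The Dirichlet problem $Lu=g\in L^2(b,T;H)$, $u(b)\in V$, has a unique strong solution, and
$$\|\nabla u(t)\|^2+\int_b^t(\|\partial_tu\|^2+\|\Delta u\|^2)=\|\nabla u(b)\|^2+\int_b^t\|Lu\|^2.\tag{3}$$
Moreover $\mathcal W\subset C(I;V)$, and $\mathcal W$ embeds compactly in $C(I;H)\cap L^2(I;V)$.

**(P2)** ([13]) Let $\frac12\le\theta\le1$. If $|\partial_s\omega-\theta\Delta\omega|\le K$ and $|\omega|\le3Kr^2$ on $(s-r^2,s]\times B_r(y)$, then $|\nabla\omega(s,y)|\le C(d,m)Kr$.

**(P3)** ([8, 11]) A Sobolev function $v$ is approximately differentiable a.e. Outside a set of arbitrarily small measure, it agrees, together with its gradient, with a $C^1$ function. On $\mathbb R^d$, outside a null set,
$$|v(x)-v(x')|\le C|x-x'|\big(\mathcal M|\nabla v|(x)+\mathcal M|\nabla v|(x')\big),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator.

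The next lemma takes the place of (1). The first claim in its proof is a variant of a result of Aleksandrova, Bogachev and Pilipenko [1].

**Lemma 2.1.** *Let $v_n\to v$ in $L^2(I;H^1(\Omega;\mathbb R^m))$. Let $A_i\subset Q$ be the set where $\operatorname{ran}\nabla v+E_i=\mathbb R^m$. Then, for $h\in E_i$,*
$$\int_{A_i}\big(j_i^\circ(v_n;h)-j_i^\circ(v;h)\big)_+\to0.$$

*Proof.* The integrands are bounded in $L^2$, so convergence in measure suffices. After passing to a subsequence, we may fix a time at which $v_n\to v$ in $H^1$. Let $A\subset\Omega$ be the section of $A_i$ at that time. Write $v=(v',v'')\in E_i\times E_i^\perp$ and $l=\dim E_i^\perp$. On $A$, the matrix $\nabla v''$ has rank $l$.

We claim that $\gamma(v_n'')\to\gamma(v'')$ in measure on $A$, for every Borel function $\gamma:E_i^\perp\to\mathbb R$. By (P3) and the inverse function theorem, almost all of $A$ is covered by countably many sets $A'$ on which
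$$|v''(x)-v''(x')|+|\ell(x-x')|\ge2\lambda|x-x'|,$$
for some $\lambda>0$ and some linear $\ell:\mathbb R^d\to\mathbb R^{d-l}$. Apply the maximal inequality to extensions of $v_n''-v''$. This gives sets $A_n'\subset A'$, with $|A'\setminus A_n'|\to0$, on which $v_n''-v''$ is $\lambda$-Lipschitz. On $A_n'$ the map $(v_n'',\ell)$ has a $\lambda^{-1}$-Lipschitz inverse. Since $\ell(\Omega)$ is bounded,
$$|\{x\in A_n':v_n''(x)\in S\}|\le C|S|$$
for all Borel $S\subset E_i^\perp$. The same holds for $v''$. By Lusin's theorem, $\gamma$ agrees with a continuous function outside a set $S$ of arbitrarily small measure. The claim follows.

Fix $r>0$ and a countably valued measurable $\bar v:\Omega\to E_i$ with $|\bar v-v'|<r/2$. Outside a set whose measure tends to zero, $|v_n'-\bar v|<r$, and hence
$$j_i^\circ(v_n;h)\le g_r((\bar v,v_n'');h).$$
By the claim, the right side converges in measure on $A$ to $g_r((\bar v,v'');h)\le g_{2r}(v;h)$. Now let $r\downarrow0$. $\square$

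**Lemma 2.2.** *Let $X=\partial_t+\gamma\cdot\nabla$ with $\gamma$ smooth, and let $0\le\varphi\in C_c^\infty(Q)$. Then $u\mapsto\int\varphi\,Lu\cdot Xu$ is weakly sequentially lower semicontinuous on $\mathcal W$.*

*Proof.* Integration by parts gives
$$\int\varphi Lu\cdot Xu=\int\Big(\varphi|\partial_tu|^2+\varphi Lu\cdot(\gamma\cdot\nabla u)+\partial_tu\cdot(\nabla\varphi\cdot\nabla u)-\tfrac12\partial_t\varphi|\nabla u|^2\Big).\tag{4}$$
The first term is convex. The others converge, because the gradients converge strongly. $\square$

## 3. The Existence of Dissipative Solutions

In this section $m$ and $d$ are arbitrary.

**Definition 3.1.** A pair $\mathbf z=(f,u)\in\mathcal H\times\mathcal W$ with $u(0)=u_0$ is *dissipative* if its multiplier $\xi=f+k(t,u)-Lu$ satisfies, a.e. in $Q$:

- **(D1)** $|\xi|\le c(1+|u|)$;
- **(D2)** $\partial_{x_l}j(u)=\xi\cdot\partial_{x_l}u$ for all $l$, and $\partial_tj(u)\le\xi\cdot\partial_tu$;
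- **(D3)** $\xi\in F(u)$ wherever $\operatorname{rank}\nabla u\ge m-1$.

Here $j(u)\in W^{1,1}(Q)$ by (Hj). The set $\mathcal D$ of dissipative pairs carries the metric of $\mathcal H\times C(I;H)$.

**Theorem 3.2.** *(i) For each $f\in\mathcal H$ there is $u$ with $(f,u)\in\mathcal D$. The same holds on $[b,T]$, from any initial state in $V$.*

*(ii) If $(f_n,u_n)\in\mathcal D$ and $f_n\to f$, then a subsequence converges to some $(f,u)\in\mathcal D$, and its multipliers converge weakly to that of $(f,u)$.*

*Proof.* For (i), put $f_n=f$ and $j_n=j*\chi_n$, where $\chi_n$ is a mollifier supported in $B_{1/n}$. By (P1), Gronwall's inequality and the Leray–Schauder theorem, the problem
$$Lu_n+\xi_n=f+k(t,u_n),\qquad \xi_n=\nabla j_n(u_n),$$
has a solution with the given initial state. For (ii), put $j_n=j$ and let $\xi_n$ be the multipliers.

In both cases $u_n$ is bounded in $\mathcal W$. Along a subsequence, $u_n\to u$ weakly in $\mathcal W$ and strongly in $C(I;H)\cap L^2(I;V)$. Then $\xi_n\rightharpoonup\xi=f+k(t,u)-Lu$ and $j_n(u_n)\to j(u)$ in $L^1$. This gives (D1) and the equalities in (D2). The inequality in (D2) follows from Lemma 2.2 and
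$$\partial_tj_n(u_n)\le(f_n+k(t,u_n))\cdot\partial_tu_n-Lu_n\cdot\partial_tu_n.$$

To prove (D3), fix $h\in E_i$. Let $A=\{\operatorname{rank}\nabla u\ge m-1\}$, and let $A_i$ be the set of Lemma 2.1 for $u$. We have
$$\int_{A\cap A_i}(\xi_n\cdot h-j_i^\circ(u;h))_+\to0.$$
In case (ii) this follows from Lemma 2.1, because $|A\cap\{\operatorname{rank}\nabla u_n<m-1\}|\to0$. In case (i) use
$$\xi_n\cdot h\le\int j_i^\circ(u_n-z;h)\chi_n(z)\,dz,$$
and apply Lemma 2.1 to $u_n-z_n$ with arbitrary $|z_n|\le1/n$. Thus $\xi\cdot h\le j_i^\circ(u;h)$ a.e. on $A\cap A_i$.

On $A\setminus A_i$ we have $E_i\subset\operatorname{ran}\nabla u$. At a.e. point, $u$ and $j(u)$ are approximately differentiable in $x$. At such a point the locally Lipschitz function $y\mapsto j(u+\nabla u\,y)$ is approximately differentiable at $0$, hence differentiable there. By (D2), its derivative is $y\mapsto\xi\cdot\nabla u\,y$. So $\xi\cdot h$ is the directional derivative of $j$ at $u$ along $h$, and it is at most $j_i^\circ(u;h)$. Taking a countable dense set of vectors $h$ completes the proof. $\square$

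**Remark 3.3.** In the rod model, suppose that $u_0\in D$ and that $u_0'$ has no zero in $\overline\Omega$. Then Theorem 3.2 gives a feasible pair on a short time interval for *every* $f\in L^\infty(I;H)$. Indeed, $Lu\in L^\infty(I;H)$ implies $u\in C(I;C^1(\overline\Omega))$, so (D3) applies everywhere for small times.

We say that $\mathbf z'$ is a *continuation of $\mathbf z$ from $b$* if their loads and states coincide on $[0,b]$.

**Definition 3.4.** A *causal class* is a nonempty closed set $\mathcal S\subset\mathcal D$ with the following property. If $(f,u)\in\mathcal S$, $b\in I$, and $g\in\mathcal H$ equals $f$ on $(0,b)$, then $(f,u)$ has a continuation from $b$ in $\mathcal S$ with load $g$.

This is the nonanticipativity used in differential games; cf. [3]. Since (D1)–(D3) are pointwise conditions, Theorem 3.2 shows that $\mathcal D$ is a causal class. The sampling scheme of [4] realizes continuous feedback laws inside any causal class.

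**Lemma 3.5.** *Let $\mathcal S$ be a causal class and $\mathbf z\in\mathcal S$. Let $\mathcal F:[b,b']\times H\to H$ be a Carathéodory map with $\|\mathcal F(t,v)\|\le\phi(t)+C\|v\|$, where $\phi\in L^2$. Then $\mathbf z$ has a continuation $(f,u)\in\mathcal S$ from $b$ such that $f(t)=\mathcal F(t,u(t))$ a.e. on $(b,b')$.*

*Proof.* Divide $[b,b']$ into $n$ equal intervals $[t_l,t_{l+1})$. Continue successively with the loads $\mathcal F(t,u_n(t_l))$, and with load zero after $b'$. By (3) and Gronwall's inequality, $u_n$ is bounded in $\mathcal W$. A subsequence therefore converges in $C(I;H)$, and its loads converge in $\mathcal H$ by dominated convergence. The limit belongs to $\mathcal S$ and has the required property. $\square$

A *defect functional* is a functional on $\mathcal D$ of the form
$$\Lambda(\mathbf z;b,b')=\int_b^{b'}\!\!\int_\Omega\mathbf 1_S\,\big(\xi\cdot h-g_r(u;h)\big),$$
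where $S\subset Q$ is a box, $h$ is a unit vector in some $E_i$, and $0<r\le1$. Its integrand is bounded in absolute value by $C(1+|u|)$. By Theorem 3.2(ii) and Fatou's lemma, $\Lambda(\cdot;b,b')$ is upper semicontinuous.

## 4. Travelling Waves and Their Stabilization

In Sections 4 and 5 we assume that $m\le d+1$. We first show that, where its rank is low, a state is constant to second order along a family of curves.

**Lemma 4.1.** *Let $v\in D$, $G\in H$, $\varepsilon>0$ and $Z=\{\operatorname{rank}\nabla v\le m-2\}$. There is a compact $Z_0\subset Z$ with $|Z\setminus Z_0|<\varepsilon$ such that each $x_0\in Z_0$ has the following associated data:*

- *a unit vector $e\in\mathbb R^d$ and a vector $G_0\in\mathbb R^m$;*
- *a polynomial $p:\mathbb R^d\to\mathbb R^m$ of degree at most two, with $\partial_ep=0$;*
- *a homogeneous quadratic map $q:\mathbb R^d\to\mathbb R^d$.*

*The vectors $G_0$ and the coefficients of $p,q$ are bounded on $Z_0$. With $\Phi(y)=y+\rho q(y)$, as $\rho\downarrow0$,*
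$$\varrho(y):=\frac{p(\rho\Phi(y))-v(x_0+\rho y)}{\rho^2}\to0\ \text{ in }H^2,\qquad G(x_0+\rho y)\to G_0\ \text{ in }L^2,\tag{5}$$
*on every ball, uniformly in $x_0\in Z_0$.*

*Proof.* Write $P_1=\nabla v(x_0)$, $P_2=\nabla^2v(x_0)$ and $G_0=G(x_0)$. By Lebesgue's theorem and Poincaré's inequality, (5) holds at a.e. $x_0$ with the second order Taylor polynomial of $v$ in place of $p(\rho\Phi(y))$.

The matrices of the same rank as $P_1$ form a manifold. Its tangent space at $P_1$ consists of the matrices that map $\ker P_1$ into $\operatorname{ran}P_1$. Almost every $x_0$ is a density point of the set where $\nabla v$ lies in this manifold, and a point of approximate differentiability of $\nabla v$. At such a point,
$$P_2(\ker P_1,\mathbb R^d)\subset\operatorname{ran}P_1.$$
By Egorov's theorem we can choose $Z_0$ consisting of such points, with uniform convergence. We can also require that $v,G,P_1,P_2$ and the pseudoinverse $P_1^+$ are bounded on $Z_0$.

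Since $m-2<d$, there is a unit vector $e\in\ker P_1$. Let $\Pi$ be the orthogonal projection onto $e^\perp$, and set
$$p(x)=v(x_0)+P_1x+\tfrac12P_2(\Pi x,\Pi x),\qquad q(x)=\tfrac12P_1^+P_2(x-\Pi x,x+\Pi x).$$
Then $P_1q(x)=\frac12P_2(x,x)-\frac12P_2(\Pi x,\Pi x)$. Hence $p(x+q(x))$ differs from the Taylor polynomial only by terms of degrees three and four, with bounded coefficients. This proves (5). $\square$

Next we construct the waves. The exponentially weighted energy goes back to Fife and McLeod [9]; see [2] for smooth gradient systems. For $R\ge20$, $\theta\in[\frac12,1)$ and a unit vector $e$, put
$$\kappa=1/R,\qquad R_1=(d+1)R,\qquad \lambda=RR_1,\qquad \mu_0(y)=\exp(-\lambda\,y\cdot e/\theta),$$
$$O=\{y:\ |\Pi y|<R_1,\ -2R_1<y\cdot e<R_1+\lambda\}.$$

**Lemma 4.2.** *Let $|G_0|\le M$, $K=M+c(1+M)$ and $\tau>0$. Let $P:\overline O\to\mathbb R^m$ be continuous, with $|P|+2K\tau\le M-1$. Then there are $Y\in H^2\cap H^1_0(O;\mathbb R^m)$ and $\zeta\in L^\infty$ such that, with $\Gamma=P+\tau Y$,*
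$$\lambda\partial_eY-\theta\Delta Y+\zeta=G_0,\qquad \zeta\in F(\Gamma),\qquad|\zeta|\le c(1+M),\tag{6}$$
$$|Y(y)|\le K(y\cdot e+2R_1)/\lambda\le2K,\qquad\|Y\|_{H^2}\le C(R,K).\tag{7}$$
*Moreover, for every $\phi\in H_0^1(O;\mathbb R^m)$ with $|\Gamma+\tau\phi|\le M$,*
$$\int_O\mu_0\Big(\frac\theta2|\nabla\phi|^2+\frac{j(\Gamma+\tau\phi)-j(\Gamma)}\tau-\zeta\cdot\phi\Big)\ge0.\tag{8}$$

*Proof.* Let $\bar j$ be the composition of $j$ with the projection onto $\overline B_M$. It is $c(1+M)$-Lipschitz. By the direct method,
$$\int_O\mu_0\Big(\frac\theta2|\nabla Y|^2+\tau^{-1}\bar j(P+\tau Y)-G_0\cdot Y\Big)$$
has a minimizer $Y\in H_0^1$. Define the distribution $\zeta$ by the equation in (6), so that
$$\mu_0\zeta=\mu_0G_0+\theta\operatorname{div}(\mu_0\nabla Y).$$
Comparing $Y$ with $Y+\phi$ gives (8) for $\bar j$ and all $\phi\in H^1_0$, with the last term read as a duality pairing.

Replace $\phi$ by $t\phi$, divide by $t$, and let $t\downarrow0$. Fatou's lemma yields
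$$\langle\mu_0\zeta,\phi\rangle\le\int\mu_0\,\bar j^+(\Gamma;\phi),$$
where $\bar j^+$ is the upper Dini derivative. This derivative is $c(1+M)$-Lipschitz in the direction. Hence $\zeta$ is a function with $|\zeta|\le c(1+M)$, and the inequality extends to $\phi\in L^1$. Taking $\phi=h\mathbf 1_S$ shows that, a.e., $\zeta\cdot h\le\bar j^+(\Gamma;h)$ for all $h$.

Since $|G_0-\zeta|\le K$, the first bound in (7) follows from the maximum principle, applied to $n\cdot Y$ for unit vectors $n$. Testing (6) with $Y$ bounds $\nabla Y$ in $L^2$, and (6) then bounds $\Delta Y$. The $H^2$ estimate for convex domains [10] gives the second bound.

Finally $|\Gamma|\le M-1$. Thus $\bar j^+(\Gamma;h)\le j_i^\circ(\Gamma;h)$ for $h\in E_i$, and $\zeta\in F(\Gamma)$. $\square$

The following result is the core of the proof. It is essential that it holds in *every* causal class.

**Theorem 4.3.** *Let $\mathcal S$ be a causal class, $\Lambda$ a defect functional, $g\in H$ and $\eta>0$. Suppose that the state $v$ of $\mathbf z\in\mathcal S$ at a time $b<T$ belongs to $D$. For all sufficiently small $\tau>0$, there is a continuation $\mathbf z'=(f,u)\in\mathcal S$ of $\mathbf z$ from $b$ such that*
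$$\int_b^{b+\tau}\|f-g\|^2\le\eta\tau,\qquad\Lambda(\mathbf z';b,b+\tau)\le\eta\tau.$$

*Proof.* Translate time so that $b=0$, and put $\rho=\sqrt\tau$. Apply Lemma 4.1 with $G=g+k(0,v)+\Delta v$. Choose $M$ so that $M\ge|G_0|+|p(0)|+2$ for all $x_0\in Z_0$, and
$$\|G\mathbf 1_{\{|G|>M\}}\|\le\varepsilon,\qquad\|(|v|-M)_+\|\le\varepsilon.$$
Let $K=M+c(1+M)$.

The parameters will be fixed in the order $\varepsilon,R,\theta,\tau,\nu$, with $0<\nu\le\tau$. The symbols $o(1)$ and $O(\cdot)$ refer to $\tau\to0$ with $\varepsilon,R,\theta$ fixed, and are uniform in $x_0$ and $\nu$. Except in Step 3, $C$ depends only on $d,m,\Omega,c$ and $\|v\|$.

**Step 1. A target trajectory.**

Take a grid of cubes of side $R\rho$, and keep those that meet $Z_0$. For small $\tau$ they lie in $\Omega$. In each of them choose a point $x_0\in Z_0$ and use the variables
$$s=t/\tau,\qquad y=(x-x_0)/\rho.$$
The cube becomes a cube $\Sigma$ of side $R$. Put
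$$\Sigma_l=\{y\in\Sigma:\operatorname{dist}(y,\partial\Sigma)>l\},\qquad Q_1=(\kappa,1)\times\Sigma_1,\qquad Q_0=(3\kappa,1)\times\Sigma_5.$$
We use the same names for the corresponding sets in the variables $(t,x)$. The complement of $Q_0$ in $(0,1)\times\Sigma$ has relative measure at most $C/R$.

For small $\tau$, Lemma 4.2 applies with $P(y)=p(\rho y)$, and $\Phi$ maps $\Sigma$ diffeomorphically into $B_{R_1-2}$. The wave $\omega(s,y)=Y(y+\lambda se)$ is defined on $[-\kappa,1]\times B_{R_1}$, where
$$|\partial_s\omega-\theta\Delta\omega|\le K,\qquad|\omega|\le K(s+3\kappa).$$
By (P2) with $r^2=s+\kappa$, we have $|\nabla\omega|\le CK$ on $[0,1]\times B_{R_1-2}$.

Let $\alpha(s)=\min(1,s/\kappa)$. Choose $\beta\in C_c^\infty(\operatorname{int}\Sigma;[0,1])$ equal to $1$ on $\Sigma_1$, with first and second derivatives bounded by $C$. On the cube define
$$\Theta=\Phi(y)+\lambda se,\qquad\tilde u=v+\tau\alpha\beta\,(Y(\Theta)+\varrho),\qquad\tilde\xi=\zeta(\Theta).$$
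Outside the selected cubes put $\tilde u=v$ and $\tilde\xi=G\mathbf 1_{\{|G|\le M\}}$. Then $\tilde u(0)=v$, $|\tilde\xi|\le K$, and $\sup_t\|\tilde u-v\|=O(\tau)$. Since $\partial_ep=0$,
$$\tilde u=\Gamma(\Theta),\qquad\tilde\xi=\zeta(\Theta)\in F(\tilde u)\qquad\text{on }Q_1.\tag{9}$$

Consider the residual $\mathcal R=L(\tilde u-v)+\tilde\xi-G$. By (5)–(7), on each cube,
$$\begin{aligned}\mathcal R={}&(\alpha\beta-1)(G_0-\tilde\xi)+(\alpha'\beta-\alpha\Delta\beta)Y(\Theta)-2\alpha\nabla\beta\cdot\nabla_y[Y(\Theta)]\\&-\alpha\beta(1-\theta)(\Delta Y)(\Theta)+o(1)\end{aligned}$$
in $L^2((0,1)\times\Sigma)$. The first line vanishes on $Q_1$. It is bounded by $CK$, because $|Y(\Theta)|\le4K\kappa$ where $\alpha'\ne0$. Summing over the cubes gives
$$\frac1\tau\int_0^\tau\|\mathcal R\|^2\le\varepsilon^2+\frac{CK^2}R+C(R,K)(1-\theta)^2+o(1).\tag{10}$$

**Step 2. A stabilizing feedback.**

On each cube choose a smooth gain $a(s,y)$ with $\kappa\le a\le(4d+2)K$, such that
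$$a=\kappa\ \text{ on }Q_0,\qquad a=(4d+2)K\ \text{ outside }(2\kappa,1]\times\Sigma_4.$$
Put $a=0$ outside the cubes. Let $\sigma_\nu$ act on each coordinate of a vector by $r\mapsto\max(-1,\min(1,r/\nu))$.

By Lemma 3.5, there is a continuation $(f_\nu,u_\nu)\in\mathcal S$ such that, on $(0,\tau)$,
$$f_\nu=g+k(0,v)-k(t,u_\nu)+\mathcal R-\big(a+c(|u_\nu|-M)_+\big)\sigma_\nu(u_\nu-\tilde u).$$
Let $\xi_\nu$ be its multiplier. The difference $\delta_\nu=u_\nu-\tilde u$ satisfies
$$L\delta_\nu=\tilde\xi-\xi_\nu-\big(a+c(|u_\nu|-M)_+\big)\sigma_\nu(\delta_\nu),\qquad\delta_\nu(0)=0.\tag{11}$$

Let $\psi$ be a coordinate of $\delta_\nu$ or of $-\delta_\nu$. By (D1), $L\psi\le2K-a$ on $\{\psi>\nu\}$. Testing with $(\psi-\nu-2Kt)_+$ gives $\psi\le\nu+2Kt$. In particular $|u_\nu|\le M$ on $Q_1$ for small $\tau$, and $\sup_t\|u_\nu-v\|=O(\tau)$. By (10) and (11), $\int_0^\tau\|L(u_\nu-v)\|^2=O(\tau)$. So (3) gives
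$$\sup_{t\le\tau}\|\nabla(u_\nu-v)\|=o(1).\tag{12}$$
The formula for $f_\nu$ now yields
$$\frac1\tau\int_0^\tau\|f_\nu-g\|^2\le C\varepsilon^2+\frac{CK^2}R+C(R,K)(1-\theta)^2+o(1).\tag{13}$$

Suppose that $a=(4d+2)K$ on $(0,t_1)\times B_\rho(x_1)$. The barrier $\bar\psi=\nu+2K|x-x_1|^2$ dominates $\psi$ on the parabolic boundary of this cylinder. Also $L(\psi-\bar\psi)\le0$ where $\psi>\bar\psi$. Testing with $(\psi-\bar\psi)_+$ gives $\psi\le\bar\psi$ in the cylinder. Taking a countable dense set of centres $x_1$, we obtain
$$|\delta_\nu|\le\sqrt m\,\nu\quad\text{a.e. on }Q_1\setminus\big((2\kappa,1)\times\Sigma_3\big).\tag{14}$$

**Step 3. The closed loop converges to the wave.**

Fix a small $\tau$. In this step constants may depend on all parameters except $\nu$. By (11), along a sequence $\nu\downarrow0$, the functions $\delta_\nu$ converge weakly in $\mathcal W$, taken over $(0,\tau)$, to some $\delta$. We show that $\delta=0$ on every $Q_1$. By (14), $\delta$ vanishes near the parabolic boundary of $Q_1$.

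In the variables $(t,x)$, define
$$X=\partial_t+\gamma\cdot\nabla,\qquad\gamma=-(\nabla_x\Theta)^{-1}\partial_t\Theta.$$
Then $X\Theta=0$. By (9), $X$ annihilates $\tilde u$ and $j(\tilde u)$ on $Q_1$. Approximating $\zeta$ by smooth functions also gives $X(\tilde\xi\cdot\delta_\nu)=\tilde\xi\cdot X\delta_\nu$ in distributions. Put
$$\mathcal J(\delta)=j(\tilde u+\delta)-j(\tilde u)-\tilde\xi\cdot\delta.$$
By (D2), $Xj(u_\nu)\le\xi_\nu\cdot Xu_\nu=\xi_\nu\cdot X\delta_\nu$. Therefore
$$X\mathcal J(\delta_\nu)\le(\xi_\nu-\tilde\xi)\cdot X\delta_\nu.$$

Define $\Psi_\nu$ by $\nabla\Psi_\nu=\sigma_\nu$ and $\Psi_\nu(0)=0$. These functions converge uniformly to the $\ell^1$ norm $|\cdot|_1$. From (11), on $Q_1$,
$$X[\mathcal J(\delta_\nu)+a\Psi_\nu(\delta_\nu)]+L\delta_\nu\cdot X\delta_\nu\le(Xa)\Psi_\nu(\delta_\nu).$$
Lemma 2.2 lets us pass to the limit in distributions:
$$X[\mathcal J(\delta)+a|\delta|_1]+L\delta\cdot X\delta\le C|\delta|.\tag{15}$$

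Set $\mu=\mu_0(\Theta)\det\nabla_x\Theta$, which is smooth and bounded below by a positive constant. Integrating over the spatial section of $Q_1$, define
$$\mathcal E(t)=\int\mu\Big(\tfrac12|\nabla\delta|^2+\mathcal J(\delta)+a|\delta|_1\Big)dx.$$
Test (15) with $\chi(t)\mu$, where $0\le\chi\in C_c^\infty(\kappa\tau,\tau)$. This is allowed because all terms vanish near the lateral boundary.

In (4), the products of $\partial_t\delta$ and $\nabla\delta$ are absorbed by $\chi\mu|\partial_t\delta|^2$, at the cost of $C\chi|\nabla\delta|^2$. The term $\int\chi\mu\,\Delta\delta\cdot(\gamma\cdot\nabla\delta)$ is bounded in absolute value by $C\int\chi|\nabla\delta|^2$, after two integrations by parts. Since $|\mathcal J(\delta)|\le2K|\delta|$, we obtain
$$\mathcal E'\le C\int(|\nabla\delta|^2+|\delta|)\,dx$$
in distributions.

At a fixed time, apply (8) to $\phi=\tau^{-1}\delta\circ\Theta^{-1}$, extended by zero. As $\rho\nabla_x\Theta=\mathrm{Id}+O(\rho)$, a change of variables gives
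$$\int\mu\Big(\frac{\theta(1+O(\rho))}2|\nabla\delta|^2+\mathcal J(\delta)\Big)dx\ge0.$$
We take $\tau$ so small that $\theta(1+O(\rho))<1$. Since $a\ge\kappa$, it follows that
$$\mathcal E\ge C^{-1}\int(|\nabla\delta|^2+|\delta|)\,dx.$$
Thus $\mathcal E'\le C\mathcal E$, and $\mathcal E=0$ near $t=\kappa\tau$. Hence $\mathcal E\equiv0$, and $\delta=0$ on $Q_1$.

**Step 4. Estimate of the defect.**

On each $Q_0$ we have $u_\nu\to\tilde u$ in $L^2$, and
$$\xi_\nu=\tilde\xi-L\delta_\nu-\kappa\sigma_\nu(\delta_\nu),\qquad L\delta_\nu\rightharpoonup0.$$
By (9), $\tilde\xi\cdot h\le g_r(\tilde u;h)$ there. By Fatou's lemma, the total contribution of the sets $Q_0$ to $\Lambda$ has upper limit at most $C\kappa\tau$.

By (D3), the integrand of $\Lambda$ is nonpositive where $\operatorname{rank}\nabla u_\nu\ge m-1$. Every remaining point lies in one of three sets:

- the selected cylinders with the sets $Q_0$ removed, of total measure at most $C\tau/R$;
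- $(0,\tau)\times(Z\setminus Z_0)$, of measure at most $\varepsilon\tau$;
- the set where $x\notin Z$ and $\operatorname{rank}\nabla u_\nu\le m-2$, of measure $o(\tau)$ by (12).

The Cauchy–Schwarz inequality now gives, along the chosen sequence,
$$\limsup_{\nu\downarrow0}\frac1\tau\Lambda((f_\nu,u_\nu);0,\tau)\le\frac CR+C\Big(\varepsilon+\frac1R+o(1)\Big)^{1/2}.$$
Together with (13), this proves the theorem, on choosing $\varepsilon,R,\theta,\tau,\nu$ in that order. $\square$

## 5. The Existence of Feasible Pairs

Theorem 4.3 gives no uniform step length, and it needs a state in $D$. We handle both points by measuring the permitted error against $\int(1+\|\Delta u\|^2)$.

**Lemma 5.1.** *Let $\mathcal S$ be a causal class, $\Lambda$ a defect functional and $\mathbf z\in\mathcal S$. Let $0\le b<b'\le T$, $g\in\mathcal H$ and $\eta>0$. Then $\mathbf z$ has a continuation $\mathbf z'=(f,u)\in\mathcal S$ from $b$ with*
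$$\|f-g\|_{L^2(b,b';H)}\le\eta,\qquad\Lambda(\mathbf z';b,b')\le\eta.$$

*Proof.* By density we may assume that $g\in C(I;H)$. For a continuation $\mathbf z'=(f,u)$ put $\Xi(t)=\int_b^t(1+\|\Delta u\|^2)$. By (3) and Gronwall's inequality,
$$\Xi(t)\le C_0\Big(1+\int_b^t\|f-g\|^2\Big),$$
with $C_0$ independent of the continuation.

Fix $0<\varepsilon\le1/(2C_0)$. Consider the restrictions to $[0,t]$, for $b\le t\le b'$, of those continuations in $\mathcal S$ that satisfy
$$\int_b^t\|f-g\|^2\le\varepsilon\,\Xi(t),\qquad\Lambda(\mathbf z';b,t)\le\varepsilon\,\Xi(t).\tag{16}$$
They all have $\Xi(t)\le2C_0$. The family is nonempty, since $t=b$ is allowed. Order it by extension.

A chain without a last element has a cofinal sequence with endpoints $t_n\uparrow t_*$. Continue these elements by the zero load after $t_n$. The resulting loads converge in $\mathcal H$, being truncations of one square integrable function. By Theorem 3.2(ii), there is a limit point in $\mathcal S$. Its restriction to $[0,t_*]$ extends the chain and satisfies (16). Zorn's lemma therefore gives a maximal element. Suppose that its endpoint $t$ is less than $b'$.

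If $u(t)\in D$, apply Theorem 4.3 with the vector $g(t)$ and tolerance $\varepsilon/4$. By continuity of $g$, this extends the element while preserving (16).

If $u(t)\notin D$, continue with the load $g$. Then $\|\Delta u(s)\|\to\infty$ as $s\downarrow t$, with the value $\infty$ assigned outside $D$. Otherwise weak compactness would give $u(t)\in D$. Hence $(\Xi(s)-\Xi(t))/(s-t)\to\infty$, whereas $\Lambda(\mathbf z';t,s)\le C(s-t)$. So (16) again holds on a longer interval.

Both cases contradict maximality. Thus $t=b'$, and it remains to take $\varepsilon$ small. $\square$

We can now prove the main result.

**Theorem 5.2.** *Assume (Hj), (HU) and $m\le d+1$. For every $T>0$ and $u_0\in V$, the loads $f\in L^2(Q;\mathbb R^m)$ for which system (2) has a feasible pair contain a dense $G_\delta$ set.*

*Proof.* We use four steps.

**Step 1. There is a minimal causal class.**

By Theorem 3.2(ii), the elements of a causal class with a given load form a nonempty compact set. So do the continuations of a given element with a given compatible load. By the finite intersection property, the intersection of a chain of causal classes is a causal class. Zorn's lemma gives a minimal one, $\mathcal S$. It is a complete separable metric space, and the projection $\pi(f,u)=f$ maps it onto $\mathcal H$.

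**Step 2. Every nonempty open subset of $\mathcal S$ has nonmeagre projection.**

Let $\mathcal S^\circ$ be the closed set of points all of whose neighbourhoods have nonmeagre projection. By the Lindelöf property, $\pi(\mathcal S\setminus\mathcal S^\circ)$ is meagre. So $\mathcal S^\circ$ meets every subset of $\mathcal S$ with nonmeagre projection. In particular it is nonempty.

Let $\mathbf z=(f,u)\in\mathcal S^\circ$, and let $g=f$ on $(0,b)$. The projection of the closed $\varepsilon$-ball $\mathcal N$ around $\mathbf z$ is nonmeagre, and it is closed by Theorem 3.2(ii). It therefore contains an open ball.

Consider the loads that agree on $(0,b)$ with a member of this ball and are at distance less than $\varepsilon$ from $g$ on $(b,T)$. They form a nonempty open set. Each of them is the load of a continuation from $b$ of an element of $\mathcal N$. Hence one of these continuations lies in $\mathcal S^\circ$.

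Letting $\varepsilon\downarrow0$ and using Theorem 3.2(ii), we obtain a continuation of $\mathbf z$ in $\mathcal S^\circ$ with load $g$. Thus $\mathcal S^\circ$ is a causal class, and $\mathcal S^\circ=\mathcal S$ by minimality.

**Step 3. The exact solutions are residual in $\mathcal S$.**

Fix a defect functional $\Lambda$, and put $\Lambda^*(\mathbf z)=\max_{t\in I}\Lambda(\mathbf z;0,t)\ge0$. Let $\mathcal S^\Lambda$ be the closed set of limits of sequences $\mathbf z_n\in\mathcal S$ with $\Lambda^*(\mathbf z_n)\to0$.

Let $\mathbf z=(f,u)$ be such a limit, and let $g=f$ on $(0,b)$, where $b<T$. Divide $[b,T]$ into $n$ equal intervals. Continue $\mathbf z_n$ across them by Lemma 5.1, with tolerance $n^{-2}$ on each, and call the result $\mathbf z_n'$.

The loads of $\mathbf z_n'$ converge to $g$. The states are therefore bounded in $C(I;H)$, so the functions $t\mapsto\Lambda(\mathbf z_n';0,t)$ are uniformly Lipschitz. Consequently
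$$\Lambda^*(\mathbf z_n')\le\Lambda^*(\mathbf z_n)+C/n.$$
A limit point of $(\mathbf z_n')$ is a continuation of $\mathbf z$ in $\mathcal S^\Lambda$ with load $g$. The same construction with $b=0$, started from any element of $\mathcal S$, shows that $\mathcal S^\Lambda\neq\emptyset$. By minimality, $\mathcal S^\Lambda=\mathcal S$.

It follows that the open sets $\{\Lambda(\cdot;0,T)<1/n\}$ are dense in $\mathcal S$. Intersect them over all $n$, all rational boxes $S$, all rational $r\in(0,1]$, and countable dense sets of unit vectors $h\in E_i$. This gives a dense $G_\delta$ set $\mathcal G\subset\mathcal S$. Each element of $\mathcal G$ satisfies $\xi\cdot h\le g_r(u;h)$ a.e. for all these $r$ and $h$. Hence $\xi\in F(u)$ a.e.

**Step 4. The set $\pi(\mathcal G)$ is residual.**

This set is analytic, so it has the Baire property [12]. If it were not residual, it would be meagre in some nonempty open set $\mathcal O\subset\mathcal H$. By Step 2, preimages under $\pi$ of closed nowhere dense sets are nowhere dense. Thus $\mathcal G\cap\pi^{-1}(\mathcal O)$ would be meagre in $\mathcal S$. But it is residual in the nonempty open set $\pi^{-1}(\mathcal O)$, which contradicts Baire's theorem.

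Each $(f,u)\in\mathcal G$, together with the continuous selection of $\mathcal U$, gives a feasible pair. $\square$

**Remark 5.3.** For the two-temperature model with a potential $j(u_1,u_2)$, Theorem 5.2 removes hypothesis (1) of [4] and puts no other structural condition in its place. In return, the load is generic, and the feedback is lower semicontinuous rather than of Cesari type. The waves use the equality of the diffusivities and the independence of $j$ from $(t,x)$. We make no claim about optimal pairs, and we do not know whether the theorem holds for $m\ge d+2$.

## 6. Nonexistence of Feasible Pairs

In both examples the blocks $E_i$ are the coordinate axes and $B=0$. The first shows that exceptional loads occur, already in the rod model.

**Example 6.1.** *There is a Lipschitz function $j$ on $\mathbb R^2$ for which (2), with $f=0$ and $u_0=0$, has no solution for any $\Omega$ and $T$.*

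Let $q(z)=z_1^2+z_1z_2+z_2^2$. Put $j(0)=0$ and
$$j(z)=z_1+\frac{3z_1z_2+c_1z_2^2\sin\log q(z)}{|z|}.$$
This function is smooth off the origin, and $j(\ell z)=\ell j(z)$ for $\ell=\exp(-\pi)$. So it is Lipschitz.

On the punctured $z_1$-axis, $\nabla j\cdot\nabla q=2z_1+3|z_1|>0$. On the ellipse $q=1$, the term containing $c_1$ contributes $c_1z_2^2|\nabla q|^2/|z|$ to this product. Hence, for large $c_1$, the product is positive near all the ellipses $q=\ell^{2n}$.

A solution $u$ would have $Lu\in L^\infty$, and so would be continuous on $\overline Q$. Fix $r=\ell^{2n}$, and choose $r'>r$ with $\nabla j\cdot\nabla q>0$ on $\{r\le q\le r'\}$. Since $q$ is convex, $Lq(u)\le0$ where $r\le q(u)\le r'$. Testing with $(q(u)-r)_+$ gives $q(u)\le r$ for as long as $\max q(u)\le r'$. By continuity, this holds for all times. Letting $n\to\infty$ gives $u=0$. But $j(z_1,0)=z_1$, so $0\notin F(0)$.

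The second example shows that Theorem 5.2 depends on diffusion. It has no analogue for general compact semigroups.

**Example 6.2.** *There are a Lipschitz function $\tilde j$ on $\mathbb R^3$ and a constant $c_*>0$ with the following property. If $\tilde F$ is the product of the partial subdifferentials of $\tilde j$, then*
$$\dot z+\tilde F(z)\ni f,\qquad z(0)=0,$$
*has no solution on $[0,T]$ whenever $\|f\|_{L^1}<c_*T$.*

Write $z=(s,y)\in\mathbb R\times\mathbb R^2$, and keep $j,q,\ell$ from Example 6.1. Put
$$W_0=\sqrt{q(y)},\qquad j_0=j(y)-c_2s,\qquad n=\nabla(s+W_0).$$
For large $c_2$, the function $P=\nabla j_0\cdot n=\nabla j\cdot\nabla W_0-c_2$ is negative. The function $P'=\nabla W_0\cdot n=|\nabla W_0|^2$ is positive.

Choose a smooth function $\chi(y)\in[0,\frac12]$ with compact support in $\{\ell<W_0<1,\ y_2\ne0\}$. We require $\chi=\frac12$ wherever $\ell\le W_0\le1$ and $\nabla j\cdot\nabla W_0\le0$. This is possible by Example 6.1. With $\vartheta=(s+W_0)/\varepsilon$, define on $\{\ell\le W_0\le1\}$
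$$\tilde j=j_0-\frac{\varepsilon P}{|n|^2}\chi\sin\vartheta,\qquad W=W_0+\frac{\varepsilon P'}{|n|^2}\int_0^\vartheta\Big(\frac{\sqrt{1-\chi^2}}{1-\chi\cos t}-1\Big)dt.$$

The integrand has mean zero, so the integral is periodic in $\vartheta$. Up to $O(\varepsilon)$, these corrections change only the components of the gradients along $n$. They multiply them by $1-\chi\cos\vartheta$ and by $\sqrt{1-\chi^2}/(1-\chi\cos\vartheta)$, respectively. Therefore
$$\nabla\tilde j\cdot\nabla W=\nabla j\cdot\nabla W_0+\big(1-\sqrt{1-\chi^2}\big)\frac{|P|P'}{|n|^2}+O(\varepsilon).$$
Taking $c_2$ large and then $\varepsilon$ small, we obtain $\nabla\tilde j\cdot\nabla W\ge c_3>0$ and $W>0$.

Extend both functions by $\tilde j(\ell z)=\ell\tilde j(z)$ and $W(\ell z)=\ell W(z)$, and then by continuity. They are Lipschitz, and smooth off the $s$-axis. Moreover $W=0$ on that axis, and $\tilde j(s,y_1,0)=y_1-c_2s$.

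Along a solution, off the axis,
$$\frac d{dt}W(z)\le-c_3+C|f|,$$
where we may take $C\ge c_3$. At a.e. time spent on the axis, $\frac d{dt}W(z)=0$ and $\dot y_1=0$. The inclusion then forces $|f|\ge1$, so the same inequality holds there. Integration gives
$$0\le W(z(T))\le-c_3T+C\|f\|_{L^1}.$$
This proves the assertion with $c_*=c_3/C$.

For this same potential, Theorem 5.2 gives solutions for a residual set of loads once diffusion in two or more space variables is added.
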